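# An integrality gap below 5.85 for the asymmetric Held–Karp relaxation, and a symmetric reformulation at every ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Vempala proved that the Held–Karp relaxation of the metric asymmetric traveling salesman problem (ATSP) has integrality gap at most 4/3 if and only if certain symmetric extreme points, scaled by 4/3, decompose into leafless Eulerian graphs. The gap is now known to be at least 2. We prove unconditionally that it is less than 5.85, and give a deterministic polynomial-time algorithm with this guarantee. The best published bound was about 12.26. We also give an equivalence that holds at every ratio r. The gap is at most r exactly when rx decomposes into non-backtracking Eulerian graphs for every symmetric extreme point x whose support is bipartite and has a perfect matching of 1-edges.

## 1. Introduction

In the metric ATSP we are given nonnegative costs on a complete digraph, satisfying the triangle inequality, and we seek a cheapest directed Hamilton cycle. The symmetric problem (STSP) is its undirected counterpart. For both problems the standard lower bound is the Held–Karp relaxation, and for both the integrality gap is unknown.

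Carr and Vempala [2] connected the two questions. They call an Eulerian graph *leafless* if each vertex of degree 2 has two distinct neighbors. Their main theorem [2, Theorem 14] says that the ATSP gap is at most 4/3 if and only if (4/3)x is a convex combination of leafless Eulerian graphs for every "ultra-fundamental" STSP extreme point x. They observed that their argument seems to work for no other constant. Charikar, Goemans and Karloff [3] then showed that the ATSP gap is at least 2, so both sides of the equivalence are false. This leaves two questions: which upper bound does hold, and is there a symmetric statement that captures it?

On the first question, the logarithmic bound of [5] was improved to O(log n / log log n) in [1]. Building on Svensson [10], the first constant was obtained by Svensson, Tarnawski and Végh [11]. Traub and Vygen lowered it to 22 [12] and then to 17 [13], Vygen to below 14.7 [14], and Hajiaghayi and Yun to about 12.26 [6].

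Our main result (Theorem 1) is that *the gap is less than 5.85*. On the second question, we replace leaflessness by a condition that applies at vertices of every degree, and obtain an equivalence at every ratio (Theorem 2).

The proof of the main result uses two tools. The first is a nested family of strongly connected sets, called *pieces*. Each piece contains a path, its *backbone*, that collects enough dual weight to pay for any trip inside the piece. Once the pieces are ordered, a single minimum-cost circulation can join every backbone to something earlier. This circulation replaces both Svensson's iterative merging algorithm and the recursion through "vertebrate pairs" used in [6, 11–14].

The second tool is a pair of complementary flows in each tight set. Either flow yields a suitable order, at a surcharge on some of the pieces. No piece is surcharged by both flows.

Several ingredients come from earlier work. Laminar costs, backbones, and the doubling of the fractional solution are from [11–13], and our two flows are variants of the witness flows used there. Choosing as backbone a path of maximum dual weight is from [12]. Forcing a circulation across a cut by means of an auxiliary node goes back to [10].

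Section 2 normalizes the costs, and Section 3 constructs the pieces and the flows. Section 4 proves the bound, and Section 5 proves the equivalence.

### 1.1. The relaxations

We write δ⁻(S) and δ⁺(S) for the arcs entering and leaving a vertex set S. The asymmetric relaxation is

$$
\min\ c\cdot x\quad\text{subject to}\quad x(\delta^+(v))=x(\delta^-(v))\ \ (v\in V),\qquad x(\delta^-(S))\ge 1\ \ (\emptyset\ne S\subsetneq V),\qquad x\ge 0. \tag{1}
$$

The version in [2] also requires x(δ⁻(v)) = 1 for all v. We call its feasible set the *ATSP polytope*. Extra constraints cannot lower the optimum, so an upper bound on the gap of (1) applies to that version too.

The *STSP polytope* consists of the vectors x ≥ 0 on the edges of a complete graph with x(δ(v)) = 2 for all v and x(δ(S)) ≥ 2 for all ∅ ≠ S ⊊ V.

As in [2], an *Eulerian graph* is spanning and connected, and may have parallel edges. It has even degrees or, if directed, equal in-degree and out-degree at every vertex. Under metric costs it can be shortcut to a Hamilton cycle of no greater cost.

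## 2. A normal form for the costs

We use the reduction to strongly laminar instances of Traub and Vygen ([12], [13, Theorem 7.4]; see also [6, Proposition 3.1]). Our weights are twice theirs, because we count only entering arcs.

**Lemma 1.** *Given a strongly connected digraph with nonnegative costs, one can compute in polynomial time an optimal solution x of (1), with support G = (V, E), and a laminar family 𝓛 of nonempty proper subsets of V with weights y_L ≥ 0, such that:*

*(i) for every L ∈ 𝓛, the graph G[L] is strongly connected and x(δ⁻(L)) = 1;*

*(ii) every circulation z in G has cost Σ_{L∈𝓛} y_L z(δ⁻(L)).*

By (ii), we may assume from now on that

$$
c(e)=\sum_{L\in\mathcal L:\ e\in\delta^-(L)} y_L\qquad(e\in E).
$$

The optimum of (1) is then Y := Σ_L y_L. Let d be the shortest-path distance in G with respect to c.

Let 𝓛* consist of 𝓛, the set V, and all singletons. The *children* of a nonsingleton L ∈ 𝓛* are the maximal members of 𝓛* properly contained in L. They partition L. Let E_L be the set of arcs of G joining two different children of L. The sets E_L partition E.

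Suppose that W is a union of children of L and that G[W] is strongly connected. For any u, v ∈ W there is a u–v path in G[W] that meets each member of 𝓛 contained in W in a single, possibly empty, subpath. To find it, take a path in the graph with the children contracted, and expand it inside each child by induction. These are the *nice* paths of [12]. Fix one for each pair u, v.

For such a path P, put

$$
y(P)=\sum\{y_M:\ M\in\mathcal L,\ M\subseteq W,\ M\text{ meets }P\}.
$$

Every member of 𝓛 entered by an arc of G[W] is contained in W, and P enters it at most once. Hence

$$
c(P)\le y(P). \tag{2}
$$

## 3. Pieces and backbones

### 3.1. The construction

Working from the top down, we assign to every member of 𝓛* a path that meets it, called its *owner*. The owner of V is an arbitrary one-vertex path.

Let L be a nonsingleton set with owner S. The children of L that meet S are *inherited*, and their owner is also S. Let R_L be their union, which is nonempty. The strong components of G[L∖R_L] are *pieces of level L*. Each is a union of children of L.

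For a piece W, do the following.

(i) Among the fixed nice paths in W, choose one maximizing y(P). Call it the *backbone* S_W. Let s_W and t_W be its first and last vertices, and put D_W = y(S_W).

(ii) Let the *block* B_W be the union of the children of L that meet S_W. These children get the owner S_W.

(iii) Declare the strong components of G[W∖B_W] to be further pieces of level L, and treat them in the same way.

The pieces of level L form a forest under inclusion, and their blocks partition L∖R_L. A piece is the union of its own block and the blocks of its descendants. Every child of L now has exactly one owner, and we continue with the nonsingleton children.

**Lemma 2.** *Every piece W satisfies c(S_W) ≤ D_W and d(u,v) ≤ D_W for all u, v ∈ W. Moreover, summing over the pieces of all levels, Σ_W D_W ≤ Y.*

*Proof.* The first two statements follow from (2) and the choice of S_W.

Suppose that M ∈ 𝓛 is counted in D_W, where W has level L. The child of L containing M meets S_W, so its owner is S_W. Every member of 𝓛* between that child and M also meets S_W, and so inherits this owner. Thus M is counted only for the piece whose backbone owns it. □

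### 3.2. Two flows at each level

**Lemma 3.** *For every nonsingleton L ∈ 𝓛* there are vectors f, h ≥ 0 on E with f + h ≤ x, both conserved at every vertex of L∖R_L, such that*

$$
f=x,\ h=0\ \text{ on }\delta^-(L),\qquad f=0,\ h=x\ \text{ on }\delta^+(L).
$$

*Proof.* For L = V take f = h = 0. Otherwise contract V∖L to a node o and R_L to a node ρ. All cuts have x-value at least 1, so there is a flow f ≤ x of value 1 consisting of o–ρ paths. Since x(δ⁻(L)) = 1, it saturates δ⁻(L). It does not use δ⁺(L).

The vector x − f sends one net unit from ρ to o. It therefore contains a flow h of value 1 consisting of ρ–o paths. This flow saturates δ⁺(L) and vanishes on δ⁻(L). □

For a piece W, use the flows of its level to define

$$
\alpha_W=(x-f)(\delta^-(W)),\qquad \beta_W=(x-h)(\delta^-(W)).
$$

By conservation, δ⁺(W) gives the same two values. Since f + h ≤ x,

$$
\alpha_W+\beta_W\ \ge\ x(\delta^-(W))\ \ge\ 1. \tag{10}
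$$

### 3.3. Two orders at each level

Fix a level L. Siblings in the forest of pieces, including its roots, are strong components of a single digraph. We can therefore sort them so that all arcs between them go forward. Let ≺ be the resulting preorder traversal of the forest. Let ≺′ be the preorder traversal obtained by reversing the order of every set of siblings. In both orders a piece precedes its descendants.

**Lemma 4.** *Let W be a piece of level L. An arc of G[L] entering W has its tail in R_L or in the block of a piece W′ ≺ W. An arc of G[L] leaving W has its head in R_L or in the block of a piece W′ ≺′ W.*

*Proof.* Suppose that the end of the arc outside W lies in B_{W′}. If W′ is an ancestor of W, it precedes W in both orders. Otherwise W′ and W lie in two different siblings, and the direction of the arc determines the order of those siblings. □

## 4. The main theorem

Let K be the solution of K ln(K/2) = 1. Then 2.843 < K < 2.844.

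**Theorem 1.** *The integrality gap of the metric ATSP relaxation is at most 3 + K < 5.85. A tour of cost at most 3 + K times the optimum of (1) can be found in deterministic polynomial time.*

The proof rests on the following lemma, which we prove afterwards.

**Lemma 5.** *For every κ ≥ 2, there is a directed Eulerian graph in G of cost at most*

$$
\kappa Y+3\sum_W D_W+2\sum_{W:\ \kappa\alpha_W<1}\kappa\alpha_W D_W. \tag{11}
$$

*The same holds with β in place of α. For rational κ, such a graph can be found in polynomial time.*

*Proof of Theorem 1.* Put q_W = min{α_W, β_W}. By (10), at most one of κα_W and κβ_W is less than 1 when κ ≥ 2. By Lemma 2, the average of the two bounds in Lemma 5 is therefore at most

$$
(\kappa+3)Y+\sum_W \kappa q_W\,\mathbf 1[\kappa q_W<1]\,D_W. \tag{12}
$$

Let γ = K/(K+1), so that γ(1 + ln(K/2)) = 1. Choose κ at random, with an atom of mass γ at 2 and density γ/κ on (2, K]. Then E[κ] = γK. For 2 < t ≤ K,

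$$
\mathrm E\big[\kappa\,\mathbf 1[\kappa<t]\big]=2\gamma+\gamma(t-2)=\gamma t .
$$

This expectation is 0 for t ≤ 2 and equals γK for t > K, so it is at most γt for every t > 0. Taking t = 1/q gives E[κq·1[κq < 1]] ≤ γ for every q > 0, and the same bound is trivial for q = 0. By Lemma 2, the expectation of (12) is at most

$$
(\gamma K+3+\gamma)\,Y=(3+K)\,Y .
$$

So some κ ∈ [2, K] and one of the two versions of Lemma 5 give an Eulerian graph of cost at most (3 + K)Y. Shortcutting it gives the tour.

For the algorithm, note that the objects of Section 3 are computable in polynomial time. As a function of κ, the bound (11) is right-continuous, and it is nondecreasing between consecutive points 1/α_W. Its minimum on [2, K] is thus attained at 2 or at one of these points. The same is true for β. It suffices to try these candidates and keep the cheapest result. □

*Proof of Lemma 5.* We prove the statement for α. The argument uses only the bounds of Lemma 2, the properties of f, and Lemma 4. Reversing every arc, while keeping its cost and keeping the same pieces, exchanges the roles of f and h and gives the statement for β.

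We work with nonnegative vectors on ordered pairs of vertices, with costs given by d. The *divergence* of such a vector is its outflow minus its inflow at each vertex.

**Step 1: ordering the pieces.** Fix a level L. Call a piece W of this level *thin* if κα_W < 1. Call it *late* if it is contained in a thin piece of this level, possibly itself, and *early* otherwise. The maximal thin pieces are pairwise disjoint.

The *level order* lists the early pieces according to ≺, followed by the late pieces according to ≺′. Let A_W be the union of R_L and the blocks of the pieces before W in the level order. A *link* for W is a vector p_W of total mass 1 supported on

- pairs (u, s_W) with u ∈ A_W, if W is early;
- pairs (t_W, v) with v ∈ A_W, if W is late.

We shall transform the restriction of κx to E_L, without changing its divergence, into a vector of the form

$$
w_L+\sum_{W\text{ of level }L}\big(p_W+\chi^{S_W}\big),\qquad w_L\ge0, \tag{13}
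$$

where χ^{S_W} is the incidence vector of the backbone. The cost will increase by at most 3D_W for each piece W, plus 2κα_T D_T for each maximal thin piece T.

**Step 2: splitting the fractional solution.** For e ∈ E_L, put φ_e = κ(x − f)_e, except that φ_e = 0 if both ends of e lie in the same maximal thin piece. Put ψ_e = κx_e − φ_e. Both vectors are zero outside E_L. We claim:

(a) If W is early, then φ(δ⁻(W)) = κα_W ≥ 1.

(b) If T is a maximal thin piece, then φ(δ⁺(T)) ≤ φ(δ⁻(T)) = κα_T.

(c) If W is late, then ψ(δ⁺(W)) ≥ 1.

For (a) and (b), the vector x − f vanishes on the arcs entering L. Every other arc entering the piece in question belongs to E_L and does not lie inside a maximal thin piece. This gives the two equalities. The inequality in (b) holds because (x − f)(δ⁺(T)) = α_T.

For (c), let T be the maximal thin piece containing W, and let e ∈ δ⁺(W). If e stays in T, then ψ_e = κx_e. If e leaves T, then ψ_e = κx_e − κ(x − f)_e. This is also true when e leaves L, since then f_e = 0 and both sides vanish. Hence

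$$
\psi(\delta^+(W))\ \ge\ \kappa\,x(\delta^+(W))-\kappa\alpha_T\ >\ \kappa-1\ \ge\ 1 .
$$

**Step 3: linking the early pieces.** Start with w_L = 0. List the early pieces and the maximal thin pieces together in the order ≺, and treat them in turn. For every untreated piece W on this list we maintain:

(I1) The values φ(δ⁻(W)) and φ(δ⁺(W)) are the initial ones.

(I2) Every pair entering W with positive φ has its tail in R_L or in the block of a piece W′ ≺ W. This tail does not lie in a thin piece that has already been treated.

Initially (I2) holds by Lemma 4. When the turn of W comes, every maximal thin piece before it has been treated. So the tails in (I2) then lie in R_L or in blocks of early pieces before W.

*Treating an early piece W.* By (a) and (I1), we can select one unit of φ-mass entering W. For each selected amount on a pair (u,v), remove it from φ, put it on (u, s_W) in p_W, and put it on (t_W, v) in φ. Add one copy of S_W. The divergence is unchanged, and p_W is a link. By Lemma 2,

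$$
d(u,s_W)+c(S_W)+d(t_W,v)\le d(u,v)+3D_W .
$$

*Treating a maximal thin piece T.* By (b) and (I1), we can match all the φ-mass leaving T with φ-mass entering T. For each matched amount on pairs (u,a) and (b,v), with a, b ∈ T, remove it from both pairs. Put it on (u,v) in φ and on (b,a) in w_L. The divergence is unchanged, and

$$
d(u,v)+d(b,a)\le d(u,a)+d(b,v)+2D_T .
$$

The matched mass is at most κα_T, so the cost increases by at most 2κα_T D_T. Afterwards no φ-mass leaves T.

We check the invariants. Every piece still to be treated is disjoint from R_L and from the blocks of all pieces up to and including the current one in the order ≺. If the current piece is thin, it is also disjoint from that piece. So all changed pairs have their tails outside the untreated pieces. Any changed mass with its head in an untreated piece keeps that head. This proves (I1).

The new tail is t_W in the first case and u in the second. It lies in R_L or in the block of an early piece already treated. Since also no φ-mass leaves a treated thin piece, (I2) is preserved.

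**Step 4: linking the late pieces.** Treat all late pieces in the order ≺′. For every untreated late piece W, we maintain that ψ(δ⁺(W)) ≥ 1 and that every pair leaving W with positive ψ has its head in R_L or in the block of a piece W′ ≺′ W. This holds initially by (c) and Lemma 4. Such a head belongs to A_W, whether W′ is early or late.

To treat W, select one unit of ψ-mass leaving it. For each selected amount on a pair (u,v), remove it from ψ, put it on (u, s_W) in ψ, and put it on (t_W, v) in p_W. Add one copy of S_W. Again the divergence is unchanged, p_W is a link, and

$$
d(u,s_W)+c(S_W)+d(t_W,v)\le d(u,v)+3D_W .
$$

Neither v nor s_W lies in an untreated late piece. So (u,v) leaves such a piece exactly when (u, s_W) does. As s_W ∈ B_W, the invariant is preserved.

Finally, add what remains of φ and ψ to w_L. This gives (13).

**Step 5: rounding.** The sets E_L partition E, so the sum of (13) over all levels is a circulation. Its cost is at most (11), since the d-cost of κx is at most κY.

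Build a network on V in which every pair (u,v) is an uncapacitated arc of cost d(u,v). For each piece W, add a node n_W and the following arcs.

- If W is early, add an arc (u, n_W) of cost d(u, s_W) for each u ∈ A_W. Add an arc (n_W, t_W) of cost c(S_W), whose flow must equal 1.
- If W is late, add an arc (s_W, n_W) of cost c(S_W), whose flow must equal 1. Add an arc (n_W, v) of cost d(t_W, v) for each v ∈ A_W.

Our fractional circulation is feasible in this network. All bounds are integral, so there is an integral feasible circulation of no greater cost, and one can be found in polynomial time.

Replace its arcs by the corresponding backbones and shortest paths in G. We obtain a multigraph F, of cost at most (11), with equal in-degree and out-degree at every vertex. For each piece W, it contains S_W and a path joining S_W to a vertex of A_W.

It remains to show that (V, F) is connected. We prove by induction on |L| that every L ∈ 𝓛* lies in the component of its owner. A singleton lies on its owner. Let L be a nonsingleton with owner S. By induction, the inherited children of L, and hence R_L, lie in the component of S.

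Now go through the pieces of level L in the level order. When W is reached, A_W is already known to lie in the component of S. Hence so does S_W. The children forming B_W are owned by S_W, so by induction they lie in this component too. The blocks and R_L cover L, which completes the induction. Taking L = V proves the lemma. □

## 5. The reduction at every ratio

Call an undirected Eulerian graph *non-backtracking* if, at every vertex, at most half of the incident edges go to any one neighbor. At a vertex of degree 2 this is exactly the leafless condition.

Call an extreme point of the STSP polytope *matched* if its support has a perfect matching consisting of edges of value 1. All fundamental STSP extreme points of [2, Definition 2] are matched.

**Theorem 2.** *Let r ≥ 1.*

*(a) The integrality gap of the metric ATSP relaxation is at most r if and only if rx is a convex combination of non-backtracking Eulerian graphs for every matched extreme point x with bipartite support.*

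*(b) If the gap is at most r, then 2rx is such a convex combination for every matched extreme point x.*

We use two known results. By [2, Theorem 3] and convexity, the gap is at most r if and only if rz is a convex combination of directed Eulerian graphs for every z in the ATSP polytope. By Frank [4] and Jackson [7], in a digraph with equal in-degree and out-degree at every vertex, any vertex can be split off completely without decreasing the arc-connectivity between any two other vertices. Part (a) also uses the standard vertex splitting of [8].

*Proof of (a).* Let z be in the ATSP polytope. Replace each vertex v by two vertices v⁻ and v⁺, and put

$$
x(v^-v^+)=1,\qquad x(u^+v^-)=z(u,v)\quad(u\ne v).
$$

All degrees are 2. A cut containing no matching edge has value at least 2 by the constraints on z, and a cut containing two matching edges clearly has value at least 2. If a cut contains exactly one matching edge, each shore has one more vertex of one sign than of the other. The non-matching edges then contribute at least 1. So x is in the STSP polytope.

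Conversely, every point of the STSP polytope with bipartite support and a perfect matching of 1-edges arises in this way. The map z ↦ x is an affine bijection onto a face of the STSP polytope, so it preserves extreme points.

Suppose that rz is a convex combination of directed Eulerian graphs. Apply the same splitting to each of them, giving v⁻v⁺ a multiplicity equal to the in-degree of v. At every vertex the matching edge then accounts for exactly half of the degree, so the resulting graphs are non-backtracking. Their average is rx.

Suppose conversely that rx is a convex combination of non-backtracking Eulerian graphs. In each of them, at each vertex, the multiplicity of the matching edge is at most the total multiplicity of the other edges. Both quantities have average r, so they are equal in every graph of the combination. Directing the edges from u⁺ to v⁻ and contracting the matching now gives directed Eulerian graphs with average rz. □

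*Proof of (b).* Let v̄ denote the mate of v in the matching. Define a vector z on the ordered pairs of V by z(u,v) = x(ūv) whenever ūv is a non-matching edge, and z(u,v) = 0 otherwise. Every in-degree and out-degree of z is 1.

Put g(S) = z(δ⁺(S)) and S̄ = {v̄ : v ∈ S}. Since z is a circulation, g is the cut function of an undirected graph. Since z(u,v) = z(v̄,ū), we have g(S̄) = g(S). If S = S̄ is nonempty and proper, then g(S) = x(δ(S)) ≥ 2.

For any nonempty proper S, submodularity gives

$$
2g(S)\ge g(S\cap\bar S)+g(S\cup\bar S).
$$

Thus g(S) ≥ 1 unless S is a *transversal*, that is, contains exactly one end of every matching edge.

Choose a transversal T minimizing g. For any transversal S other than T and T̄, the symmetric difference S△T is a nonempty proper union of matching edges. Hence 2g(S) ≥ g(S) + g(T) ≥ g(S△T) ≥ 2. It follows that every cut separating two vertices of T has z-value at least 1.

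The vector z is rational, so after scaling we may split off all vertices outside T. This gives a point z′ of the ATSP polytope on T. Each arc of z′ represents a distribution over walks in z, and the rest of z consists of closed walks.

Write rz′ as the average of a random directed Eulerian graph on T, and expand each arc according to its distribution. Add r times the remaining closed walks as well, by adding many copies of each with suitably small probability. We obtain a random integral circulation with mean rz, in which one component contains T.

Replace each arc (u,v) by the edge ūv, and each visit to v by a copy of vv̄. At every vertex, the matching edge accounts for exactly half of the degree. The graph is connected and spanning because T meets every matching edge. So it is a non-backtracking Eulerian graph. Every non-matching edge arises from two arcs of z, and every matching edge from two vertices, so the mean is 2rx. □

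Combining the two theorems with [3] gives unconditional symmetric statements.

**Corollary 3.** *For every matched extreme point x, the vector 11.7x is a convex combination of non-backtracking Eulerian graphs. If the support of x is bipartite, so is 5.85x. Neither constant can be replaced by a number less than 2.*

## 6. Remarks

The proof of Theorem 2(a) shows why 4/3 was special in [2]. To direct an undirected Eulerian graph, one needs the matching edge at each vertex to be used no more often than the other edges together. Leaflessness supplies this inequality only at vertices of degree 2, and the gadgets of [2] supply the rest by a counting argument that is tight at 4/3. The non-backtracking condition supplies it at every degree.

Li [9] turns any α-approximation for the ATSP into an (α + ε)-approximation for its path version, for fixed ε > 0. Theorem 1 therefore also gives a 5.85-approximation for the path problem. We make no claim about the integrality gap of the path relaxation.

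The exact ATSP gap remains open, and now lies between 2 and 3 + K. Our results say nothing about the 4/3 conjecture for the STSP. In the bound 3 + K, the term 3 pays for each backbone and the two trips that attach it. The term K pays for the scaled fractional solution and for carrying flow across thin pieces. We do not know whether either term is necessary.
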